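# Tight bounds for gap-adaptive block-coordinate Frank-Wolfe on semi-relaxed optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-relaxed optimal transport replaces one marginal constraint by a quadratic penalty with parameter $\lambda$. The block-coordinate Frank-Wolfe (BCFW) algorithm solves it one column at a time. For the variant that samples the $n$ columns in proportion to their duality gaps, Fukunaga and Kasai state $O(n/(\lambda\epsilon))$ iterations at best and $O(n^{3/2}/(\lambda\epsilon))$ at worst. The extra factor $\sqrt n$ comes from an analysis with exact gaps and exact line-search, whereas their algorithm uses outdated gaps and a decay stepsize. We show that both differences change the answer. With line-search and exact gaps, the worst-case complexity for small $\epsilon$ is $\Theta(1/(\lambda\epsilon))$. If all gaps are recomputed only every $P$ iterations, it is $\Theta(P/(\lambda\epsilon))$. With the decay stepsize, the factor $\sqrt n$ cannot be removed: even exact gaps can be $\sqrt n$ times slower than the guarantee of uniform sampling, and we prove a matching upper bound.

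## 1 Introduction

The optimal transport (OT) problem asks for the cheapest plan that moves one probability vector onto another. Its semi-relaxed form [2] keeps the column constraints and penalizes the row constraints. The feasible set is then a product of simplices, which suits the block-coordinate Frank-Wolfe (BCFW) algorithm [3]. Fukunaga and Kasai [1] developed this approach and proved that uniform sampling of the columns (BCFW-U) needs $O(n/(\lambda\epsilon))$ iterations.

They also proposed *gap-adaptive sampling* (BCFW-GA), following Osokin et al. [4]. It selects a column with probability proportional to a stored value of its duality gap, and it recomputes all gaps periodically. Its worst-case bound is $\sqrt n$ times larger than that of uniform sampling. To our knowledge, it has not been determined whether this loss can occur, or what outdated gaps cost. The proof in [1] refers to [4], where the gaps are exact and the stepsize comes from line-search.

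This paper addresses both questions. The contributions are as follows.

- With line-search and exact gaps, the factor $\sqrt n$ disappears for every block-separable convex problem. For semi-relaxed OT, the leading term becomes $1/(\lambda\epsilon)$, which is $n$ times smaller than the best case in [1].
- With line-search and outdated gaps, the algorithm needs $\Theta(1/(\lambda\epsilon))$ recomputations of all gaps in the worst case. The lower bound uses only two rows and uniform marginals, and it also covers away-steps and pairwise-steps.
- With the decay stepsize and exact gaps, we prove the bound containing the factor $\sqrt n$ and construct a transport instance that attains it.
- With the decay stepsize and any recomputation period, a four-row instance requires $\Omega(n/(\lambda\epsilon))$ iterations, while uniform sampling requires $O(n/\sqrt{\lambda\epsilon})$.

Section 2 recalls the problem and earlier analyses. Sections 3 and 4 treat line-search and the decay stepsize. Section 5 states what remains open. Complete proofs appear in the supplementary material.

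## 2 Preliminary and related work

Vectors are bold lower-case letters, and matrices are bold upper-case letters. The $i$-th columns of $\mathbf T$ and $\mathbf C$ are $\mathbf t_i$ and $\mathbf c_i$. We write $\mathbf e_j$ for a standard unit vector, $\Delta_m$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $y_+=\max\{y,0\}$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Semi-relaxed optimal transport

Given $\mathbf a\in\Delta_m$, $\mathbf b\in\Delta_n$, a cost matrix $\mathbf C$ and $\lambda>0$, the problem is

$$\min_{\mathbf T\in b_1\Delta_m\times\dots\times b_n\Delta_m} f(\mathbf T):=\langle\mathbf T,\mathbf C\rangle+\frac1{2\lambda}\|\mathbf r\|^2,\qquad \mathbf r:=\mathbf T\mathbf 1_n-\mathbf a .$$

Let $h(\mathbf T)=f(\mathbf T)-\min f$. The linear subproblem of column $i$ returns $\mathbf s_i=b_i\mathbf e_j$, where $j$ minimizes the *price* $C_{j,i}+r_j/\lambda$. Ties are broken arbitrarily. The column-wise and total duality gaps are

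$$g_i=\langle\mathbf t_i-\mathbf s_i,\ \mathbf c_i+\mathbf r/\lambda\rangle\ge0,\qquad g=\sum_i g_i\ \ge\ h. \tag{1}$$

### 2.2 Block-coordinate Frank-Wolfe algorithm

An iteration selects a column $i$ and replaces $\mathbf t_i$ by $(1-\gamma)\mathbf t_i+\gamma\mathbf s_i$. The new matrix $\mathbf T'$ satisfies

$$f(\mathbf T')\le f(\mathbf T)-\gamma g_i+\tfrac12\gamma^2C_f^{(i)},\qquad C_f^{(i)}=2b_i^2/\lambda . \tag{2}$$

The stepsize is given by exact line-search on $[0,1]$ (ELS) or by the decay rule $\gamma_k=2n/(k+2n)$ (DEC). From the block curvature constants $C_f^{(i)}$ we form

$$C_f^\otimes=\sum_iC_f^{(i)},\qquad S=\sum_i\sqrt{C_f^{(i)}},\qquad \chi=\frac{\big(n\sum_i(C_f^{(i)})^2\big)^{1/2}}{C_f^\otimes}\in[1,\sqrt n].$$

Always $S^2\le nC_f^\otimes$. For semi-relaxed OT, $S^2=2/\lambda$.

Let $h_k=h(\mathbf T^{(k)})$, and let $K(\epsilon)$ be the first $k$ with $\mathbb E h_k\le\epsilon$, where $\epsilon<h_0$. The subscripts U and GA indicate the sampling rule. Uniform sampling satisfies

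$$\text{ELS: }\ K_{\rm U}(\epsilon)\le\Big\lceil 2n\ln\frac{h_0}\epsilon+\frac{2nC_f^\otimes}\epsilon\Big\rceil,\qquad \text{DEC: }\ \mathbb E h_k\le\gamma_kC_f^\otimes+\gamma_k^2h_0. \tag{3}$$

These are minor variants of the bounds in [3]. Section A rederives them.

### 2.3 Gap-adaptive sampling

For ELS and exact gaps, Osokin et al. [4, Theorem 2] prove $\mathbb E h_k\le\gamma_k(\chi^\otimes C_f^\otimes+h_0)$. Their constant $\chi^\otimes$ improves when the gaps stay non-uniform. Without that assumption it is $\chi$, which can be of order $\sqrt n$. The same factor appears in the coordinate descent analysis of Perekrestenko et al. [5].

Le Priol et al. [6] show that exact gap sampling dominates uniform sampling for a strongly concave dual problem. They note that outdated gaps have no guarantee. Salehi et al. [7] analyze a related rule under an assumption on the accuracy of the outdated scores. Braun et al. [8] allow very general selection rules, but require every block to be updated regularly. Gap sampling does not meet that requirement.

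The constant $S^2$ is familiar from importance sampling with known curvatures [9]. Two of our constructions use classical ideas. The slow alternation in Theorem 3.2 resembles a price war in the auction algorithm [10]. The spare rows in Theorem 4.2 come from the sparsity lower bound for Frank-Wolfe [11].

## 3 Gap-adaptive sampling with exact line-search

### 3.1 Algorithm description

BCFW-GA runs in *cycles* of $P$ iterations. The choice in [1] is $P=Mn$ for a parameter $M$, and $P=1$ means exact gaps. One cycle proceeds as follows.

1. **Global update.** Store $\hat g_i=g_i(\mathbf T)$ for all $i$. This solves $n$ subproblems.
2. **Inner iterations.** Repeat $P$ times: select $i$ with probability proportional to $\hat g_i$, update column $i$, and revise $\hat g_i$ only.

The revised value may be the exact gap of column $i$ just before or just after its step. It may also be left unchanged, as in the variant BCFW-GAS of [1]. Our results hold for all three choices. If all stored gaps vanish, the remaining iterations of the cycle are void.

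Every lower bound below uses the initial point of [1], namely $\mathbf T^{(0)}=(b_1\mathbf e_1,\dots,b_n\mathbf e_1)$, and costs in $[0,2/\lambda]$.

### 3.2 Theoretical results

#### 3.2.1 Convergence analysis

Let $J(\epsilon)=\lceil K_{\rm GA}(\epsilon)/P\rceil$ be the number of cycles, which equals the number of global updates.

**Theorem 3.1.** *For every $P\ge1$, BCFW-GA with ELS satisfies*

$$J(\epsilon)\le\Big\lceil4n\ln\frac{h_0}{\epsilon}+\frac{4S^2}{\epsilon}\Big\rceil .$$

*For semi-relaxed OT, the second term is $8/(\lambda\epsilon)$.*

The proof lets each column use its own stepsize and applies Hölder's inequality. It uses only (1) and the inequality in (2), so it applies to any differentiable convex function on a product of compact convex sets with finite block curvatures. Since $S^2\le nC_f^\otimes$, exact gaps always match the uniform guarantee (3) within a factor of two. See Section A.

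#### 3.2.2 Lower bound for outdated gaps

Theorem 3.1 credits only the first iteration of each cycle. In the worst case, the other iterations cannot improve the order of the bound.

**Theorem 3.2.** *Let $n$ be a multiple of $4$, let $P\ge1$, and let $\lambda\epsilon\le1/(6400\max\{n,P\})$. There is an instance with $m=2$ and uniform $\mathbf a,\mathbf b$ on which BCFW-GA with ELS and BCFW-U with ELS satisfy*

$$J(\epsilon)>\frac1{6400\,\lambda\epsilon},\qquad K_{\rm U}(\epsilon)\le\Big\lceil2n\ln\frac1{4\lambda\epsilon}+\frac4{\lambda\epsilon}\Big\rceil .$$

*The lower bound also holds with away-steps or pairwise-steps.*

The instance has two groups of columns, and progress requires alternating between them. One step makes every gap in its own group zero and creates gaps in the other group. The sampler learns of the new gaps only at the next global update. See Section B.

**Remark 3.3 (Comparison to BCFW-U).** For small $\epsilon$, the two theorems give a worst case of $\Theta(1/(\lambda\epsilon))$ cycles, or $\Theta(P/(\lambda\epsilon))$ iterations. Even if void iterations are free, BCFW-GA solves $\Omega(n/(\lambda\epsilon))$ subproblems on this instance. Once $\lambda\epsilon\le1/(n\ln n)$, that is $\Omega(n)$ times as many as BCFW-U.

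**Remark 3.4 (A safeguard).** Mixing with importance sampling [9] avoids the loss. At every iteration, with probability $1/2$, draw the column from $\pi_i=(b_i+1/n)/2$ instead. Twice the bound of Theorem 3.1 then holds for the number of *iterations*, for every $P$. Section A includes the proof.

## 4 Gap-adaptive sampling with the decay stepsize

### 4.1 Convergence analysis

A decay step can increase $f$, so this case needs its own upper bound.

**Theorem 4.1.** *For $n\ge8$ and $P=1$, BCFW-GA with DEC satisfies*

$$\mathbb E h_k\le2\gamma_k\,\chi\, C_f^\otimes+\gamma_k^{3/2}h_0 .$$

The leading term gives $O(n^{3/2}C_f^\otimes/\epsilon)$ iterations. This confirms the worst-case bound of [1] for exact gaps. The proof controls the second moment of $h_k$ and is as general as that of Theorem 3.1. See Section C.

### 4.2 Tightness of the factor $\sqrt n$

**Theorem 4.2.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $\lambda\epsilon\le1/(200n^2)$, there is an instance with $C_f^\otimes\le6/(n\lambda)$ on which, for DEC and $P=1$,*

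$$K_{\rm GA}(\epsilon)=\Theta\Big(\frac{\sqrt n}{\lambda\epsilon}\Big),\qquad K_{\rm U}(\epsilon)=O\Big(\frac1{\lambda\epsilon}\Big).$$

*In particular, the bound $O(n^{3/2}C_f^\otimes/\epsilon)$ cannot be improved.*

The instance has one heavy column of mass $n^{-1/2}$ and $n-1$ light columns. The decay step keeps the gap of the heavy column large, so the sampler returns to it repeatedly. Each visit shifts the price of a shared row. The light columns respond by moving mass to their more expensive row, and a constant fraction of their mass stays misplaced. The number of rows is $O(\sqrt n/(\lambda\epsilon))$. See Section D.

### 4.3 Lower bound for every update period

Theorem 4.2 compares worst-case guarantees. On individual instances, the slowdown is not bounded by any function of $n$.

**Theorem 4.3.** *Let $n\ge5$ and $\lambda\epsilon\le1/16$. There is an instance with $m=4$ on which, for DEC and every $P\ge1$,*

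$$K_{\rm GA}(\epsilon)>\frac{n}{2048\,\lambda\epsilon},\qquad K_{\rm U}(\epsilon)\le\frac{5n}{\sqrt{\lambda\epsilon}} .$$

Here one column oscillates around its optimum. Its error is of order $\gamma_k^2/\lambda$, but its gap is of order $\gamma_k/\lambda$. It therefore draws the samples away from the columns that carry the error. See Section E.

## 5 Conclusion

With line-search, the factor $\sqrt n$ in gap-adaptive sampling is unnecessary, and the worst-case cost of outdated gaps is linear in the update period. With the decay stepsize, the factor $\sqrt n$ is attained even with exact gaps.

Two questions about the decay stepsize remain open. First, Theorem 4.2 is tight in terms of $C_f^\otimes$, but its instance has $C_f^\otimes=\Theta(1/(n\lambda))$. Over all $\mathbf b$, we only place the worst case for exact gaps between $n/(\lambda\epsilon)$ and $n^{3/2}/(\lambda\epsilon)$. Second, we prove no upper bound for the decay stepsize when $P>1$.

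# Supplementary

Sections A and B treat line-search, and Sections C to E treat the decay stepsize.

Replacing $(\mathbf C,\lambda,\epsilon)$ by $(\lambda\mathbf C,1,\lambda\epsilon)$ leaves the iterates and $K(\epsilon)$ unchanged. We therefore take $\lambda=1$ in all constructions. Costs in $[0,2]$ then give $g_i\le4b_i$, because $|r_j|\le1$.

Write $\kappa_k=\gamma_k/n$. Since $\gamma_{k+1}=\gamma_k/(1+\kappa_k/2)$, we have

$$\gamma_{k+1}^s\ge\gamma_k^s\,(1-s\kappa_k/2)\qquad(s\ge1). \tag{A.1}$$

## A Proof of Theorem 3.1

Put $d_i=g_i+C_f^{(i)}$, and restrict all sums to columns with $g_i>0$. Substituting $\gamma=g_i/d_i$ in (2) shows that ELS on column $i$ decreases $f$ by at least $g_i^2/(2d_i)$. The inequalities of Hölder and Cauchy–Schwarz give

$$g^3\le\Big(\sum_i\frac{g_i^3}{d_i}\Big)\Big(\sum_i\sqrt{d_i}\Big)^2,\qquad \sum_i\sqrt{d_i}\le\sqrt{ng}+S .$$

The first iteration of a cycle uses exact gaps. Its expected decrease is therefore at least

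$$\sum_i\frac{g_i}{g}\cdot\frac{g_i^2}{2d_i}\ \ge\ \frac{g^2}{2(\sqrt{ng}+S)^2}\ \ge\ \varphi(g),\qquad \varphi(y):=\frac{y^2}{4(ny+S^2)} .$$

The other iterations do not increase $f$.

Let $u_j$ be the expected error after $j$ cycles. The function $\varphi$ is increasing and convex, so (1) and Jensen's inequality give $u_{j+1}\le u_j-\varphi(u_j)$. Hence $\int_{u_{j+1}}^{u_j}dy/\varphi(y)\ge1$ whenever $u_j>0$. If $u_J>\epsilon$, summation yields

$$J<\int_\epsilon^{h_0}\frac{dy}{\varphi(y)}\le4n\ln\frac{h_0}\epsilon+\frac{4S^2}\epsilon .\qquad∎$$

**Proof of (3) and Remark 3.4.** For a fixed sampling distribution $\pi$, Cauchy–Schwarz bounds the expected decrease under ELS from below by $g^2/(2\sum_id_i/\pi_i)$.

For uniform $\pi$, this is at least $g^2/(2n(g+C_f^\otimes))$. For $\pi_i=(b_i+1/n)/2$, we have $\sum_id_i/\pi_i\le2ng+4/\lambda$, so it is at least $\varphi(g)$. The mixture in Remark 3.4 thus gains at least $\varphi(g)/2$ per iteration. The same integration proves both ELS claims.

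For uniform sampling with DEC, (1) and (2) give $\mathbb Eh_{k+1}\le(1-\kappa_k)\mathbb Eh_k+\kappa_k\gamma_kC_f^\otimes/2$. Induction using (A.1) with $s=1,2$ proves the remaining claim. ∎

## B Proof of Theorem 3.2

**Instance.** Let $\delta=1/(n\lfloor1/(40n\epsilon)\rfloor)$. Then $40\epsilon\le\delta\le80\epsilon\le1/8$, and both $1/n$ and $1/2$ are multiples of $\delta$.

Split the columns into groups $A$ and $B$ of size $n/2$. Set $\mathbf c_i=(0,\theta_i)^T$, where $\theta_i=2\delta$ on $A$ and $\theta_i=0$ on $B$. Let $x=r_1-r_2$, and let $W$ be the mass of group $A$ on row 2. Then

$$h=f=2\delta W+x^2/4 ,$$

since placing $A$ on row 1 and $B$ on row 2 gives $f=0$. Initially $x=1$ and $h_0=1/4$. As $nC_f^\otimes=2$, the bound on $K_{\rm U}$ follows from (3).

With two rows, ELS minimizes $f$ over the whole selected column. This holds for the Frank-Wolfe, away and pairwise directions alike. The step moves the signed mass $(x-\theta_i)/2$, clipped to $[-T_{2,i},T_{1,i}]$, from row 1 to row 2. Three facts follow by induction.

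- All entries of $\mathbf T$ are multiples of $\delta$, and $x$ is a multiple of $2\delta$.
- A step moves $x$ toward $\theta_i$ without passing it. Thus $x\ge0$, and once $x\in\{0,2\delta\}$ it stays in that set.
- $W$ decreases only through an $A$-step at $x=0$. Such a decrease equals $\delta$ and leaves $x=2\delta$.

**Initial phase.** Consider the run until $n/4$ distinct columns have been selected. Before each of these steps, $x\ge1/2+2/n$. A newly selected column therefore moves entirely to row 2, and selecting it again has no effect. Each cycle in this phase starts by selecting a new column, so the phase ends.

An untouched column has stored gap $(x'-\theta_i)/n$, where $x'\ge1/2$ is the value of $x$ at the last global update. These stored gaps are within a factor of two of each other. At least $n/4$ untouched columns belong to $A$, and at most $n/2$ belong to $B$. Each new column therefore belongs to $A$ with conditional probability at least $1/5$. The value $W^\circ$ of $W$ at the end of the phase satisfies $\mathbb EW^\circ\ge1/20$ and $W^\circ\le1/4$.

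**Progress in one cycle.** There are three cases.

- The cycle starts at $x=2\delta$. All stored gaps in $A$ are zero, so no $A$-step occurs.
- The cycle starts at $x=0$. All stored gaps in $B$ are zero, so $x$ cannot return to $0$ after leaving it. Thus $W$ decreases by at most $\delta$.
- The cycle starts at $x>2\delta$. At most one such cycle reaches $x=0$, and it decreases $W$ by at most $P\delta$.

After $J$ cycles, we conclude that $h\ge2\delta\,(W^\circ-\delta(P+J))$. This also holds if the initial phase has not ended, because then $h\ge1/16\ge2\delta W^\circ$.

For $J\le1/(6400\epsilon)$, we have $\delta(P+J)\le1/40$. Hence $\mathbb Eh\ge\delta/20>\epsilon$. Since ELS is monotone, the same holds at all earlier iterations. ∎

## C Proof of Theorem 4.1

Condition on $\mathbf T^{(k)}$ and drop the index $k$. We may assume $g>0$, since otherwise the iterate is optimal and does not move. Put $\Lambda^2=\sum_i(C_f^{(i)})^2$. For the selected column $i$, define

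$$X=\min\{\gamma g_i,\ h/4\},\qquad V=\big(\tfrac12\gamma^2C_f^{(i)}-\tfrac18\gamma g_i\big)_+ .$$

By (2), the next error satisfies $0\le h'\le h-\frac78X+V$. Since $X\le h/4$ and $\frac78\cdot\frac74\ge\frac32$, squaring gives

$$h'^2\le h^2-\tfrac32hX+2hV+V^2 .$$

Let $s$ be the probability that $\gamma g_i>h/4$. Apply Cauchy–Schwarz to the remaining columns, whose gaps sum to $(1-s)g$. As $g\ge h$ and $\kappa\le1/8$,

$$\mathbb EX\ge\frac{sh}4+\kappa g(1-s)^2\ge\kappa h+sh\Big(\frac14-2\kappa\Big)\ge\kappa h .$$

Next, $y(\frac12\gamma C_f^{(i)}-\frac y8)\le\frac12\gamma^2(C_f^{(i)})^2$ for every real $y$. Thus $\mathbb EV\le\gamma^3\Lambda^2/(2g)$, which gives $2h\,\mathbb EV\le\gamma^3\Lambda^2$. Also $V^2\le\gamma^4\Lambda^2/4$. Taking full expectations, we obtain

$$\mathbb Eh_{k+1}^2\le\big(1-\tfrac32\kappa_k\big)\mathbb Eh_k^2+\tfrac54\kappa_k\gamma_k^2\,n\Lambda^2 .$$

Induction using (A.1) with $s=2,3$ yields $\mathbb Eh_k^2\le\gamma_k^3h_0^2+\frac52\gamma_k^2n\Lambda^2$. Taking square roots and using $\sqrt n\,\Lambda=\chi C_f^\otimes$ proves the theorem. ∎

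## D Proof of Theorem 4.2

### D.1 Instance and deterministic properties

The construction has parameters $\beta\in(0,1/2]$, $\delta\in[0,1]$ and a horizon $K$. Column $n$ is *heavy* and has mass $\beta$. The other columns are *light*. They form groups $A$ and $B$ whose sizes differ by at most one. Each group has total mass $(1-\beta)/2$, divided equally among its columns.

Besides rows 1 and 2, there are $64(K+1)$ *spare* rows. Put $\alpha=\beta/(128(K+1))$. The data are as follows.

| | row 1 | row 2 | each spare row |
|---|---|---|---|
| $a_j$ | $1/2$ | $(1-\beta)/2$ | $\alpha$ |
| cost for $A$ | $0$ | $\delta$ | $2$ |
| cost for $B$ | $\delta$ | $0$ | $2$ |
| cost for the heavy column | $0$ | $2$ | $0$ |

We have $\min f=0$. To attain it, put $A$ on row 1 and $B$ on row 2. Then put half of the heavy column on row 1 and spread the rest evenly over the spare rows.

Define

$$x=r_1-r_2,\qquad p=T_{1,n}/\beta,\qquad q=\sum_{j\ge3}(T_{j,n}/\beta)^2 .$$

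No entry of cost 2 is ever used. Indeed, as long as none has been used,

$$r_1+r_2=\beta(p-1/2). \tag{A.2}$$

A light column then has an available price of at most $\delta+\beta/4$, while spare rows have price at least $2-\alpha$ for it. Up to time $K$, the heavy column has an empty spare row of price $-\alpha$, while row 2 has price at least $3/2$ for it.

Call a time *good* if $|p-1/2|\le1/4$, and *bad* otherwise.

**Lemma D.1.** *For DEC, any sequence of selected columns and any $k\le K$, the following hold.*

1. *At a bad time, $h_k\ge\beta^2/64$.*
2. *At a good time, $g_n\ge\gamma_k\beta^2/32$, and a heavy step changes $x$ by at least $\gamma_k\beta/4$ in absolute value.*
3. *At every time, $h_k\ge\gamma_k\beta^2/128$.*

*Proof.* Part 1 follows from (A.2) and $h\ge(r_1+r_2)^2/4$.

For the other parts, we first show that $q\ge\gamma_k(1-p)^2/2$. This holds initially. A heavy step toward row 1 multiplies both $q$ and $(1-p)^2$ by $(1-\gamma_k)^2$. A heavy step toward a spare row gives

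$$q'\ge(1-\gamma_k)^2q+\gamma_k^2,\qquad(1-p')^2\le(1-\gamma_k)^2(1-p)^2+2\gamma_k .$$

Light steps change neither quantity, and $\gamma_k$ decreases. The inequality is therefore preserved, and $q\ge\gamma_k/32$ at good times.

Spare row $j$ has price $T_{j,n}-\alpha$ for the heavy column, whose minimum price is at most $-\alpha$. Hence $g_n\ge\beta^2q$. A heavy step changes $x$ by $\gamma_k\beta(1-p)$ or by $-\gamma_k\beta p$. This proves Part 2.

Finally, $h\ge\frac12\sum_{j\ge3}(T_{j,n}-\alpha)^2\ge\beta^2q/2-\alpha\beta$, and $\alpha\le\beta\gamma_k/128$. This proves Part 3 at good times. Part 1 covers the bad times. ∎

### D.2 Parameters and upper bounds

Let $\eta\in(0,1/32]$ be an absolute constant to be fixed below, and take $n_0$ large in terms of $\eta$. Set

$$\beta=n^{-1/2},\qquad\delta=2000\epsilon,\qquad K=\Big\lfloor\frac{\eta\sqrt n}{1000\epsilon}\Big\rfloor-2n .$$

Then $K\ge\eta\sqrt n/(2000\epsilon)$ and $\delta\le\eta\gamma_K\beta$. Every light mass lies in $[1/(2n),2/n]$. Consequently $\sum_ib_i^2\le3\beta^2$ and $\sum_ib_i^4\le3\beta^4$, so $C_f^\otimes\le6/n$ and $\chi C_f^\otimes\le\sqrt{12}\,\beta$. Also $h_0\le1$.

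Because $\epsilon\le n^{-2}$, (3) gives $K_{\rm U}(\epsilon)=O(1/\epsilon)$. For gap sampling, Theorem 4.1 gives

$$\mathbb Eh_k\le7\gamma_k\beta+\gamma_k^{3/2}, \tag{A.3}$$

and hence $K_{\rm GA}(\epsilon)=O(\sqrt n/\epsilon)$.

### D.3 Lower bound

It remains to prove $\mathbb Eh_{k_1}>\epsilon$ for every $k_1\le K$. If $k_1<n^2$, Lemma D.1 gives $h_{k_1}\ge1/(128n^2)>\epsilon$.

Now let $k_1\ge n^2$. Put $k_0=\lfloor k_1/2\rfloor$, $\ell=k_1-k_0$ and $\gamma=\gamma_{k_1}$. All counts below refer to the window $k_0\le k<k_1$, and the constants in $O(\cdot)$ do not depend on $\eta$. On this window, the definition of $\gamma_k$ and (A.3) give

$$\gamma\le\gamma_k\le2\gamma\le4\beta^2,\qquad n/2\le\gamma\ell\le n,\qquad\mathbb Eh_k\le18\gamma\beta,\qquad\delta\le\eta\gamma\beta .$$

By Lemma D.1 and Markov's inequality, each time is bad with probability $O(\gamma/\beta)=O(\beta)$. The expected number of bad times is therefore $O(\beta\ell)$.

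Let $G$ be the total gap of the light columns. By (A.2), the larger of $r_1,r_2$ is at least $-\beta/4$. The corresponding row holds light mass at least $(1-\beta)/2-\beta/4-\beta\ge1/4$. It follows that

$$(|x|-\delta)/4\ \le\ G\ \le\ |x|+\delta . \tag{A.4}$$

**Step 1: heavy steps are rare.** Let $N$ be the number of heavy steps. We show that $\mathbb EN=O(\beta\ell)$. Assign each heavy step to the first applicable type below, and denote the four counts by $N_a,N_b,N_c,N_d$.

*(a) The time is bad.* We already know that $\mathbb EN_a=O(\beta\ell)$.

*(b) The gap satisfies $g_n\ge40\gamma\beta^2$.* Summing (2) over the window gives

$$0\le h_{k_0}-40\gamma^2\beta^2N_b+4\gamma^2\beta^2N+16\gamma^2\beta^4\ell .$$

Moreover, $\mathbb Eh_{k_0}/(\gamma^2\beta^2)\le18/(\gamma\beta)\le36\beta\ell$. Hence $\mathbb EN_b\le\mathbb EN/10+O(\beta\ell)$.

*(c) The difference satisfies $|x|\ge\gamma\beta/16$.* Here $G\ge\gamma\beta/128$ by (A.4), while $g_n<40\gamma\beta^2$. The conditional probability of such a step is $O(\beta)$, so $\mathbb EN_c=O(\beta\ell)$.

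*(d) All other heavy steps.* The time is good and $|x|<\gamma\beta/16$. By Lemma D.1, the step leaves $|x|\ge3\gamma\beta/16$. A light step changes $x$ by at most $2\gamma_kb_i\le8\gamma\beta^2$. Between two successive steps of type (d), there must therefore be a heavy step of another type or at least $1/(64\beta)$ light steps. Thus

$$N_d\le1+N_a+N_b+N_c+64\beta\ell .$$

Since $\beta\ell\ge1$, these estimates give $\mathbb EN\le\mathbb EN/5+O(\beta\ell)$, as required.

**Step 2: most steps are light steps with $|x|\ge3\delta$.** Call a step *regular* if it is light and occurs with $|x|\ge3\delta$.

At a good time with $|x|<3\delta$, the ratio of the conditional probabilities of a light step and a heavy step is

$$\frac G{g_n}\le\frac{4\delta}{\gamma\beta^2/32}\le\frac{128\eta}\beta .$$

The expected number of light steps at such times is therefore at most $(128\eta/\beta)\,\mathbb EN=O(\eta\ell)$.

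Let $\nu_k$ be the probability that step $k$ is not regular. Adding the heavy steps and the bad times gives

$$\sum_k\nu_k=O\big((\beta+\eta)\ell\big). \tag{A.5}$$

**Step 3: regular steps misplace mass.** Let $w_i$ be the fraction of light column $i$ on its row of cost $\delta$. Put $W=\sum_{i<n}b_iw_i$, so that $h\ge\delta W$. Write $W=W_A+W_B$ according to the groups.

Suppose $x\ge3\delta$. Every light column then moves toward row 2.

- For $i\in A$, the gap is $b_i(1-w_i)(x-\delta)$, and the step increases $W$ by $\gamma_kb_i(1-w_i)$.
- For $i\in B$, the gap is $b_iw_i(x+\delta)$, and the step decreases $W$ by $\gamma_kb_iw_i$.

By (A.4), $(x-\delta)/G\ge1/2$ and $(x+\delta)/G\le8$. Conditioned on the past and on the step being light, the expected change of $W$ is at least

$$\gamma_k\Big(\frac12\sum_{i\in A}b_i^2(1-w_i)^2-8\sum_{i\in B}b_i^2w_i^2\Big)\ \ge\ \kappa_k\Big(\frac14\Big(\frac14-2W_A\Big)-16W_B\Big)\ \ge\ \kappa_k\Big(\frac1{16}-16W\Big).$$

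Here we used $1/(2n)\le b_i\le2/n$, $(1-w_i)^2\ge1-2w_i$ and $\sum_{i\in A}b_i\ge1/4$. The case $x\le-3\delta$ is the same with $A$ and $B$ exchanged.

Any other step decreases $W$ by at most $2\kappa_k$. Therefore

$$\mathbb EW_{k+1}\ge(1-16\kappa_k)\,\mathbb EW_k+\frac{\kappa_k}{16}-3\kappa_k\nu_k .$$

On the window we have $16\kappa_k\le1$, $\sum_k\kappa_k\ge1/2$ and $\kappa_k\le2/\ell$. Unrolling the recursion and applying (A.5) gives

$$\mathbb EW_{k_1}\ge\frac{1-e^{-8}}{256}-O(\beta+\eta).$$

Fix $\eta$ small, and then $n_0$ large, so that the right-hand side is at least $1/1000$. Then $\mathbb Eh_{k_1}\ge\delta/1000=2\epsilon$. ∎

## E Proof of Theorem 4.3

**Instance.** Put $\mu=2\epsilon\le1/8$ and $\beta=1-\mu$. The heavy column $n$ has mass $\beta$ and costs $(2,0,0,2)^T$. Each of the other, light, columns has mass $\mu/(n-1)$ and costs $(2,2,2,0)^T$. Let $\mathbf a=(0,\beta/2,\beta/2,\mu)^T$, so that $\min f=0$.

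An entry of cost 2 has price at least $3/2$. As long as no such entry has been selected, $r_2+r_3\le0$ and $r_4\le0$. By induction, the light columns always select row 4, and the heavy column always selects the emptier of rows 2 and 3.

Put $z=|T_{2,n}-T_{3,n}|/\beta$. A heavy step acts by

$$z\ \mapsto\ |\gamma_k-(1-\gamma_k)z|, \tag{A.6}$$

and a light step leaves $z$ unchanged. Let $R$ be the total mass on row 1, and let $W\le R$ be its light part. Then

$$2W\ \le\ h=2R+\frac{R^2+W^2}2+\frac{(R-W)^2+\beta^2z^2}4\ \le\ 3R+\frac{z^2}4 . \tag{A.7}$$

**Uniform sampling.** By (A.1), $\mathbb ER_k=\prod_{l<k}(1-\kappa_l)\le\gamma_k^2$.

Let $y_k=(z_k-\gamma_k)_+$, and let $I_k$ be the indicator that step $k$ is heavy. From (A.6) and (A.1),

$$y_{k+1}\le(1-\gamma_kI_k)\,y_k+\gamma_k\kappa_k/2 .$$

We claim that $(\mathbb Ey_k^2)^{1/2}\le2\gamma_k$. For $k\le2n$, this follows from $y_k\le1\le2\gamma_k$. For $k\ge2n$, we have $\mathbb E(1-\gamma_kI_k)^2\le1-\frac32\kappa_k$, and $I_k$ is independent of $y_k$. Minkowski's inequality gives the induction step

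$$(\mathbb Ey_{k+1}^2)^{1/2}\le2\gamma_k\big(1-\tfrac34\kappa_k\big)+\tfrac12\gamma_k\kappa_k\le2\gamma_{k+1}.$$

Hence $\mathbb Ez_k^2\le9\gamma_k^2$. By (A.7), $\mathbb Eh_k\le6\gamma_k^2$, which proves $K_{\rm U}(\epsilon)\le5n/\sqrt\epsilon$.

**Gap sampling.** The stored gaps of the light columns always sum to at most $4\mu$. Initially $g_n\ge3\beta$, so step 0 is heavy with probability at least $3/4$. Condition on this event. Since $\gamma_0=1$, the heavy column leaves row 1 completely and $z_1=1$. From then on,

$$g_n=\beta^2z(1+z)/2\ge z/4 .$$

The map (A.6) has the fixed point $\rho_k=n/(k+n)$ and is $(1-\gamma_k)$-Lipschitz. Put $v_k=|z_k-\rho_k|/\rho_k$, so that $v_1=1/n$. With $I_k$ as above,

$$v_{k+1}\le\Big(1+\frac1{k+n}\Big)(1-\gamma_kI_k)\,v_k+\frac1{k+n}.$$

For a heavy step, $\gamma_k\ge\rho_k$ gives

$$v_{k+1}\le\Big(1-\frac{n-1}{k+n}\Big)v_k+\frac1{k+n}\le\max\Big\{v_k,\frac1{n-1}\Big\}.$$

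For a light step with $v_k\le1$, we have $v_{k+1}\le v_k+2/(k+n)$.

Define $Z_k=\sum_{l<k}(1-I_l)/(l+n)$, and let $\tau$ be the first $k$ with $Z_k>1/8$. Induction gives $v_k\le1/4+2Z_k\le1/2$ for $1\le k<\tau$. Hence $g_n(\mathbf T^{(k)})\ge\rho_k/8$ for all $k<\tau$, including $k=0$.

The stored gap $\hat g_n$ is an exact gap from the current or an earlier time, and $\rho_k$ decreases. Thus $\hat g_n\ge\rho_k/8$ before $\tau$, whatever the value of $P$. A light step then has conditional probability at most $32\mu(k+n)/n$. Consequently,

$$\mathbb EZ_{\min\{k,\tau\}}\le32\mu k/n .$$

For $k\le n/(2048\epsilon)$, Markov's inequality gives $\Pr(\tau\le k)\le1/4$. Removing the conditioning, we have $Z_k\le1/8$ with probability at least $1/2$.

A light step at time $l$ decreases $W$ by at most $\gamma_l\mu/(n-1)\le\frac52\mu/(l+n)$. On the event $Z_k\le1/8$, it follows that $W_k\ge11\mu/16$. By (A.7), $\mathbb Eh_k\ge11\mu/16>\epsilon$. ∎
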